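# The worst-case asymptotic rate of a smoothing-type method for linear programs

Claude

*Autonomous unpublished manuscript*

**Summary.** The predictor-corrector smoothing method of Engelke and Kanzow, used with the minimum function, is known to converge quadratically if its iterates approach a strictly complementary solution. We ask how slow it can be when the linear program is merely solvable. For fixed centering and backtracking parameters and a neighbourhood parameter $\beta\ge\sqrt n$, we show that the worst asymptotic convergence factor of the smoothing parameter is $1-\Theta(1/\sqrt n)$. Here the worst case is taken over all solvable programs with $n$ variables and all admissible starting points. The same holds for the Fischer-Burmeister function if $\beta$ is of order $\sqrt n$. This order is attained on strictly feasible programs by runs that reject every predictor step. As a by-product, the quadratic convergence theorem is extended to the Fischer-Burmeister function.

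*Mathematics Subject Classification:* 65K05, 90C05

## 1 Introduction

Consider the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0\tag{1}$$

with a matrix $A\in\mathbb R^{m\times n}$ of rank $m$, together with its dual

$$\max\ b^T\lambda\quad\text{s.t.}\quad A^T\lambda+s=c,\ s\ge0.\tag{2}$$

By a *solution* we mean a triple $w=(x,\lambda,s)$ satisfying

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x_i\ge0,\ s_i\ge0,\ x_is_i=0\quad(i=1,\dots,n).\tag{3}$$

It is *strictly complementary* if $x+s>0$.

Smoothing-type methods replace the last group of conditions by smooth equations that depend on a parameter $\tau>0$. They take Newton steps and decrease $\tau$ while keeping the residual below $\beta\tau$. We study the predictor-corrector method of Engelke and Kanzow [5], whose corrector is that of Burke and Xu [2]. For the minimum function and $\beta>2\sqrt n$, Theorem 3.8 in [5] shows that $\tau_k\to0$ quadratically, provided that the iterates converge to a strictly complementary solution. Interior-point methods can do without such a proviso [16].

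What rate is left if the proviso is dropped? Can ill-conditioned data make it arbitrarily poor? To make the question precise, fix the backtracking factor $\rho\in(0,1)$, a constant centering parameter $\sigma\in(0,1)$, and $\beta$, which may depend on $n$. Let

$$Q_n:=\sup\ \limsup_{k\to\infty}\ \tau_{k+1}/\tau_k,$$

where the supremum is over all nonterminating runs on solvable programs with $n$ variables. Our main result is that, for the minimum function, $\beta\ge\sqrt n$ and all large $n$,

$$1-\frac{C\sigma}{\rho(1-\rho)(1-\sigma)\sqrt n}\ \le\ Q_n\ \le\ 1-\frac{\rho\sigma(1-\sigma)}{9\sqrt n},\tag{4}$$

with an absolute constant $C$. Thus the method is eventually at least as fast as a short-step interior-point method, up to constants and whatever the data, and in general it is no faster. For the Fischer-Burmeister function, which was used in the computations of [5], we obtain the same order if $\beta$ is of order $\sqrt n$.

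If the iterates converge, then $n$ can essentially be replaced by the number of indices at which the limit violates strict complementarity. If there are no such indices, we prove quadratic convergence for both functions and every $\beta>0$. For the Fischer-Burmeister function this was left open in [5].

Earlier linear rates for smoothing-type methods, beginning with Burke and Xu [1,2], rest on nonsingularity assumptions, and their constants depend on the data. Superlinear results without nonsingularity use strict complementarity [9,14]. Global bounds of order $\sqrt n\log(1/\varepsilon)$ are known for two other algorithms on strictly feasible problems. That of Xu and Burke [15] keeps its iterates positive, and that of Dai, Diao, Liu and Zhang [3] uses a neighbourhood derived from self-concordance. Neither analysis covers the method of [5]. Closest in spirit is the work of Monteiro and Wright [13] on the linear rate of interior-point methods for complementarity problems that have no strictly complementary solution. A solvable linear program always has one, but in our examples the method misses it.

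Section 2 recalls the algorithm and rewrites its Newton equations. The upper bound in (4) is proved in Sect. 3 and the lower bound in Sect. 4. Section 5 discusses the scope of the results.

Products, quotients and roots of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ may depend on the data and the parameters unless they are called absolute.

## 2 Statement of algorithm

As in [10], we treat both functions at once. For $q\in\{4,2\}$ and $\tau\ge0$, let

$$r_\tau(a,b):=\sqrt{(a+b)^2+q(\tau^2-ab)},\qquad\varphi_\tau(a,b):=a+b-r_\tau(a,b).$$

This is the smoothed minimum function for $q=4$ and the smoothed Fischer-Burmeister function for $q=2$. Put $\theta(w,\tau):=(\varphi_\tau(x_i,s_i))_{i=1}^n$ and

$$\mathcal A:=\{w\mid A^T\lambda+s=c,\ Ax=b\},\qquad\mathcal N(\tau):=\{w\in\mathcal A\mid\|\theta(w,\tau)\|\le\beta\tau\}.$$

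We will often use that

$$(x'-x'')^T(s'-s'')=0\qquad\text{for all }w',w''\in\mathcal A.\tag{5}$$

Given $w\in\mathcal A$, $\tau>0$ and $\sigma\in(0,1)$, the *predictor point* $w^{\rm p}\in\mathcal A$ and the *corrector point* $w^{\rm c}\in\mathcal A$ are defined by

$$\begin{aligned}\partial_w\theta(w,\tau)(w^{\rm p}-w)&=-\theta(w,0),\\ \partial_w\theta(w,\tau)(w^{\rm c}-w)-\sigma\tau\,\partial_\tau\theta(w,\tau)&=-\theta(w,\tau).\end{aligned}$$

These are the systems (10) and (11) of [5] after elimination of $\Delta\tau$. With termination tolerance zero, the method reads as follows.

**Algorithm 2.1** (Engelke and Kanzow [5])

**(S.0)** Take $\beta>0$, $\tau_0>0$, $w^0\in\mathcal N(\tau_0)$, $\rho\in(0,1)$ and $0<\sigma_{\min}\le\sigma_{\max}<1$. Put $k:=0$.

**(S.1)** Stop if $w^k$ is a solution.

**(S.2)** Compute $w^{\rm p}$ at $(w^k,\tau_k)$, and stop if it is a solution. If $w^{\rm p}\in\mathcal N(\tau_k)\cap\mathcal N(\rho\tau_k)$, the predictor is *accepted*: put $(\hat w^k,\hat\tau_k):=(w^{\rm p},\rho^\ell\tau_k)$, where $\ell$ is maximal with $w^{\rm p}\in\mathcal N(\rho^j\tau_k)$ for $j=0,\dots,\ell$. Otherwise it is *rejected*, and $(\hat w^k,\hat\tau_k):=(w^k,\tau_k)$.

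**(S.3)** Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and compute $w^{\rm c}$ at $(\hat w^k,\hat\tau_k)$. Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with
$$(1-t)\hat w^k+tw^{\rm c}\in\mathcal N\big((1-\sigma_kt)\hat\tau_k\big).$$
Put $w^{k+1}:=(1-t_k)\hat w^k+t_kw^{\rm c}$ and $\tau_{k+1}:=(1-\sigma_kt_k)\hat\tau_k$.

**(S.4)** Increase $k$ by one and return to (S.1).

With a pair $(w,\tau)$, $\tau>0$, we associate the vectors $r:=(r_\tau(x_i,s_i))_i$, $\tilde r:=(r_0(x_i,s_i))_i$ and

$$y:=-\theta(w,\tau),\qquad u:=x+\tfrac2qy,\qquad v:=s+\tfrac2qy,\qquad\mu:=uv.$$

For $q=4$ this shift is a familiar device, see, e.g., [8]. It gives the Newton equations a simple form.

**Lemma 2.2** *Let $w\in\mathcal A$ and $\tau>0$.*

*(a) We have $u,v>0$, $\ y(r+x+s)=q(\tau^2e-xs)$ and $\mu=\tau^2e+(4-q)y^2/q^2$.*

*(b) The points $w^{\rm p}$ and $w^{\rm c}$ are the unique elements of $\mathcal A$ with*
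$$vx^{\rm p}+us^{\rm p}=\tau^2\Big(e-\frac{q\tau^2e}{(r+\tilde r)^2}\Big),\qquad vx^{\rm c}+us^{\rm c}=2(1-\sigma)\tau^2e.\tag{6}$$

*(c) If $w',w''\in\mathcal A$ and $f:=v(x'-x'')+u(s'-s'')$, then, for all $i$,*
$$|x_i'-x_i''|\le u_i\|f\|/\tau^2,\qquad|s_i'-s_i''|\le v_i\|f\|/\tau^2.$$

*Proof.* (a) For $q=4$ we have $u=(r+x-s)/2>0$, and for $q=2$ we have $u=r-s>0$. The vector $v$ is treated symmetrically. Both identities follow by squaring $r=x+s+y$.

(c) The vectors $\sqrt\mu\,(x'-x'')/u$ and $\sqrt\mu\,(s'-s'')/v$ are orthogonal by (5), and their sum is $f/\sqrt\mu$. Now use $\mu\ge\tau^2e$.

(b) The gradient of $\theta_i$ with respect to $(x_i,s_i,\tau)$ is $\frac q{2r_i}(v_i,u_i,-2\tau)$. By positive homogeneity, $\theta_i=\frac q{2r_i}(v_ix_i+u_is_i-2\tau^2)$. Moreover, $\theta(w,0)=\theta(w,\tau)+q\tau^2e/(r+\tilde r)$. Inserting these formulas into the definitions gives (6). Existence and uniqueness follow from (c), since $\dim\mathcal A=n$. $\square$

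Define

$$\nu(j):=j\ \text{ if }q=4,\qquad\nu(j):=j+\beta^2/2\ \text{ if }q=2.$$

By Lemma 2.2 (a), every $w\in\mathcal N(\tau)$ satisfies, for all indices $i$ and all index sets $I$,

$$|x_i-u_i|=|s_i-v_i|\le\beta\tau,\qquad x_i>-\beta\tau,\qquad\sum_{i\in I}\mu_i\le\nu(|I|)\,\tau^2.\tag{7}$$

Finally, put

$$g:=\frac{vx^{\rm c}+us^{\rm c}}{\sqrt\mu},\qquad d:=\frac{vx^{\rm c}-us^{\rm c}}{\sqrt\mu}.$$

Then $0<g\le2(1-\sigma)\tau e$ by (6), and

$$x^{\rm c}=\frac{u(g+d)}{2\sqrt\mu},\qquad s^{\rm c}=\frac{v(g-d)}{2\sqrt\mu},\qquad x^{\rm c}s^{\rm c}=\frac{g^2-d^2}4.\tag{8}$$

## 3 Convergence properties

All results of this section hold for both values of $q$ and concern runs that do not terminate. We begin by showing that the stepsize is controlled by $d$. For $M\ge1$, let

$$\bar t(M):=\min\Big\{\frac1{4\sqrt M},\ \frac{(1-\sigma_{\max})\beta}{9M}\Big\}.$$

**Lemma 3.1** *Let $w\in\mathcal N(\tau)$, $\sigma\in(0,\sigma_{\max}]$ and $t\in[0,1]$. Put $w(t):=(1-t)w+tw^{\rm c}$ and $\tau(t):=(1-\sigma t)\tau$, and let $y(t)$ and $r(t)$ be associated with this pair.*

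*(a) We have $y(t)\ge(1-t)y$.*

*(b) If $\|d\|\le3\sqrt M\,\tau$ for some $M\ge n$, and if $t\le\bar t(M)$, then $w(t)\in\mathcal N(\tau(t))$.*

*Proof.* With $l(t):=(1-t)r+t(x^{\rm c}+s^{\rm c})$ and $E(t):=r(t)-l(t)$, we have

$$y(t)=(1-t)y+E(t).$$

The expression $r_\tau(a,b)^2$ is a quadratic form in $(a,b,\tau)$. At the points $(x_i,s_i,\tau)$ and $(x_i^{\rm c},s_i^{\rm c},(1-\sigma)\tau)$, its bilinear form takes the value

$$(x_i+s_i)(x_i^{\rm c}+s_i^{\rm c})+q(1-\sigma)\tau^2-\tfrac q2(s_ix_i^{\rm c}+x_is_i^{\rm c})=r_i(x_i^{\rm c}+s_i^{\rm c}),$$

where we used (6). Expanding $r(t)^2$ therefore gives

$$r(t)^2-l(t)^2=qt^2\big((1-\sigma)^2\tau^2e-x^{\rm c}s^{\rm c}\big).$$

By (8), the right-hand side is nonnegative. Hence $E(t)\ge0$, which is (a). It also follows that

$$E_i(t)\le\frac{qt^2(\tau^2+d_i^2/4)}{r_i(t)+l_i(t)}\qquad\text{whenever }l_i(t)\ge0.\tag{9}$$

Under the assumptions of (b), formula (8) and $|u_i-v_i|=|x_i-s_i|\le\sqrt2\,r_i$ yield

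$$l_i(t)\ge r_i\Big(1-t-\frac{t|d_i|}{\sqrt2\,\tau}\Big)\ge r_i\Big(\frac34-\frac3{4\sqrt2}\Big)>0.$$

Since $r_i(t)\ge\sqrt q\,\tau(t)\ge\frac34\sqrt q\,\tau$, we obtain

$$\sum_iE_i(t)\le\frac{8t^2}{3\tau}\sum_i\Big(\tau^2+\frac{d_i^2}4\Big)\le\frac{26}3Mt^2\tau.\tag{10}$$

Thus $\|y(t)\|\le(1-t)\beta\tau+9Mt^2\tau\le(1-\sigma t)\beta\tau$. $\square$

In [5, Theorem 3.5], the convergence $\tau_k\to0$ is derived from the existence of an accumulation point. We need it under solvability alone. The proof combines Lemma 3.1 (a), a concavity property already exploited in [2], with a standard boundedness argument for infeasible interior-point methods.

**Proposition 3.2** *If (3) has a solution, then $\tau_k\to0$.*

*Proof.* Suppose that $\tau_k\downarrow\tau_*>0$. Then only finitely many predictors are accepted, and $\sum_kt_k<\infty$. After discarding finitely many iterations, all predictors are rejected and all $t_k<1$. Hence $\pi_k:=\prod_{j<k}(1-t_j)\ge\pi_*>0$, and Lemma 3.1 (a) gives $y^k\ge\pi_ky^0$.

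Let $w^*$ be a solution, and put

$$\tilde u^k:=\pi_kx^0+(1-\pi_k)x^*+\tfrac2qy^k,\qquad\tilde v^k:=\pi_ks^0+(1-\pi_k)s^*+\tfrac2qy^k.$$

These vectors are bounded and satisfy $\tilde u^k\ge\pi_*u^0>0$ and $\tilde v^k\ge\pi_*v^0>0$. By (5), we have $(u^k-\tilde u^k)^T(v^k-\tilde v^k)=0$, that is,

$$(\tilde v^k)^Tu^k+(\tilde u^k)^Tv^k=e^T\mu^k+(\tilde u^k)^T\tilde v^k.$$

The right-hand side is bounded by (7), so $u^k$, $v^k$ and $w^k$ are bounded. By Lemma 2.2 (c) with $w''=w^k$, the corrector points and hence the vectors $d^k$ are bounded as well. Lemma 3.1 (b) with a large $M$ now gives $\inf_kt_k>0$, a contradiction. $\square$

The next lemma is the reason why the data disappear from the rate. We compare $w^{\rm c}$ with a point of $\mathcal A$ whose support consists of the large components of $w$. The conditioning of the data enters only through terms that vanish in the limit.

**Lemma 3.3** *There is a number $\bar\tau>0$, depending on $A,b,c$ and $\beta$, such that $\|d\|\le3\sqrt{\nu(n)}\,\tau$ for all $\tau\in(0,\bar\tau]$, $w\in\mathcal N(\tau)$ and $\sigma\in(0,1)$.*

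*Proof.* Otherwise the inequality fails along a sequence of triples $(w,\tau,\sigma)$ with $\tau\to0$. We suppress the sequence index. Passing to a subsequence, we may assume that each of the quotients $u_i/\tau$ and $v_i/\tau$ either stays bounded or tends to infinity. Let

$$B:=\{i\mid u_i/\tau\to\infty\},\qquad N:=\{i\mid v_i/\tau\to\infty\}.$$

These sets are disjoint because $u_iv_i=O(\tau^2)$. By (7), the fixed system of linear equations

$$\bar w\in\mathcal A,\qquad\bar x_i=0\ \ (i\notin B),\qquad\bar s_i=0\ \ (i\notin N)$$

has residual $O(\tau)$ at $w$. The range of a linear map is closed, so the system is consistent, and it has a solution $\bar w$ with $\|\bar w-w\|=O(\tau)$. In particular, $\bar x_i/u_i\to1$ for $i\in B$ and $\bar s_i/v_i\to1$ for $i\in N$.

Put $\bar g:=(v\bar x+u\bar s)/\sqrt\mu$ and $\bar d:=(v\bar x-u\bar s)/\sqrt\mu$. Then

$$(g-\bar g)^2-(d-\bar d)^2=4(x^{\rm c}-\bar x)(s^{\rm c}-\bar s),\tag{11}$$

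so (5) gives $\|d-\bar d\|=\|g-\bar g\|$.

For $i\in B\cup N$, both $\bar g_i$ and $|\bar d_i|$ equal $\sqrt{\mu_i}+o(\tau)$. For the remaining indices, both vanish. Since $0<g_i\le2\sqrt{\mu_i}$, we get $|g_i-\bar g_i|\le\sqrt{\mu_i}+o(\tau)$ in the first case and $|g_i-\bar g_i|\le2\sqrt{\mu_i}$ in the second. With $\Sigma:=\sum_{i\in B\cup N}\mu_i$, it follows from (7) and the Cauchy-Schwarz inequality that

$$\|d\|\le\|\bar d\|+\|g-\bar g\|\le\sqrt\Sigma+\sqrt{4\nu(n)\tau^2-3\Sigma}+o(\tau)\le\frac4{\sqrt3}\sqrt{\nu(n)}\,\tau+o(\tau).\tag{12}$$

This is a contradiction because $4/\sqrt3<3$. $\square$

We can now state the upper bound.

**Theorem 3.4** *Assume that (3) has a solution. Then, for all sufficiently large $k$,*

$$t_k\ge\rho\,\bar t(\nu(n))\qquad\text{and}\qquad\tau_{k+1}\le\big(1-\sigma_{\min}\,\rho\,\bar t(\nu(n))\big)\,\tau_k.$$

*Proof.* By Proposition 3.2, eventually $\hat\tau_k\le\tau_k\le\bar\tau$. Since $\hat w^k\in\mathcal N(\hat\tau_k)$, Lemmas 3.3 and 3.1 (b) show that every $t\le\bar t(\nu(n))$ passes the test in (S.3). $\square$

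By (7), we have $\|\min\{x^k,s^k\}\|=O(\tau_k)$, so the residual of (3) converges R-linearly with at most the same factor. For convergent runs, only the degenerate indices of the limit matter.

**Theorem 3.5** *Assume that $\{w^k\}$ converges to a solution $w^*$ for which $D:=\{i\mid x_i^*=s_i^*=0\}$ is nonempty. Then, for all sufficiently large $k$,*

$$\tau_{k+1}\le\max\big\{\rho,\ 1-\sigma_{\min}\,\rho\,\bar t(\nu(|D|))\big\}\,\tau_k.$$

*Proof.* An accepted predictor gives $\tau_{k+1}\le\rho\tau_k$, so we consider only iterations with a rejected one. Along these, $w^{\rm c}=w^k+(w^{k+1}-w^k)/t_k\to w^*$ by Theorem 3.4.

We claim that eventually the subvector $d_D$ satisfies $\|d_D\|\le3\sqrt{\nu(|D|)}\,\tau_k$. If not, take a violating subsequence and construct $B$, $N$ and $\bar w$ as in Lemma 3.3. Then $\bar w\to w^*$. If $x_i^*>0$, then $i\in B$, $\bar s_i=0$ and $v_i=O(\tau_k^2)$. Hence $s_i^{\rm c}=O(\tau_k^2)$ by (8) and Lemma 3.3, and

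$$(x_i^{\rm c}-\bar x_i)(s_i^{\rm c}-\bar s_i)=o(\tau_k^2).$$

The same holds if $s_i^*>0$. By (5), the sum of (11) over $i\in D$ is therefore $o(\tau_k^2)$. Thus (12) remains valid for the subvectors indexed by $D$, with $\nu(|D|)$ in place of $\nu(n)$. This proves the claim.

Now let $M:=\nu(|D|)$ and $t\le\bar t(M)$. The estimate (10) holds for the sum over $i\in D$. For $i\notin D$, we have $l_i(t)\to x_i^*+s_i^*>0$ uniformly in $t$, so $E_i(t)=O(t^2\tau_k^2)$ by (9) and Lemma 3.3. As $26/3<9$, we again obtain $\|E(t)\|\le9Mt^2\tau_k$ for large $k$, and $t$ passes the test in (S.3). $\square$

It remains to treat $D=\emptyset$. For $q=4$ and $\beta>2\sqrt n$, the following result is [5, Theorem 3.8]. For $q=2$, the difficulty is that the predictor step need not be short near $w^*$. Theorem 3.4 allows us to get around this.

**Theorem 3.6** *Assume that $\{w^k\}$ converges to a strictly complementary solution $w^*$. Then, for both values of $q$ and every $\beta>0$, all but finitely many predictors are accepted, and $\tau_{k+1}=O(\tau_k^2)$.*

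*Proof.* We write all estimates for indices with $x_i^*>0$. For the other indices, interchange $(x,u)$ and $(s,v)$. Let $\delta_0:=\frac12\min_i(x_i^*+s_i^*)$.

Consider $w\in\mathcal N(\tau)$ with $\|w-w^*\|\le\delta_0$ and $\tau$ small. Then $u_i$ is bounded and bounded away from zero, and $v_i=O(\tau^2)$. Let $w'$ be the predictor or the corrector point, and let $f$ be its right-hand side in (6). Lemma 2.2 (c) gives

$$|x_i'-x_i^*|\le u_i\chi,\qquad|s_i'|\le v_i\chi,\qquad\text{where }\chi:=\|f-vx^*-us^*\|/\tau^2=O(1).\tag{13}$$

Call $w'$ *good* if all these $x_i'$ exceed a fixed positive constant. For a good point, (13) and the first identity in Lemma 2.2 (a) give $\|\theta(w',\tau')\|=O(\tau^2)$ uniformly for $\tau'\in(0,\tau]$. Hence, for small $\tau$, a good predictor point is accepted with $\hat\tau=O(\tau^2)$, and a good corrector point is taken with stepsize one.

Conversely, accepted predictor points are good for large $k$. Indeed, (8) and Lemma 3.3, applied at $(\hat w^k,\hat\tau_k)$, give $x_i^{\rm c}=O(\hat u_i^k)$. The number $x_i^{k+1}$ is a convex combination of $x_i^{\rm c}$ and $\hat x_i^k=\hat u_i^k+O(\tau_k)$, and it tends to $x_i^*>0$. So $\hat x_i^k$ is bounded below by a positive constant.

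It therefore suffices to show that only finitely many predictors are rejected. Let $\underline t:=\rho\,\bar t(\nu(n))$ and $\delta:=\underline t\delta_0/2$. Suppose that $k$ is large and $\|\hat w^k-w^*\|\le\delta$. By Theorem 3.4,

$$\|w^{\rm c}-w^*\|\le(\delta+\|w^{k+1}-w^*\|)/\underline t\le\delta_0.$$

Thus $w^{\rm c}$ is good, $t_k=1$, and $y^{k+1}=O(\hat\tau_k^2)=O(\tau_{k+1}^2)$.

At $(w^{k+1},\tau_{k+1})$, Lemma 2.2 (a) now gives $\mu_i=(1+o(1))\tau_{k+1}^2$. Since $u_i\to x_i^*$, both $v_ix_i^*$ and the right-hand side $f_i$ of the predictor equal $(1+o(1))\tau_{k+1}^2$. Hence $\chi=o(1)$ in (13), and the next predictor point is $w^*+o(1)$. It is accepted, and $\|\hat w^{k+1}-w^*\|\le\delta$. By induction, all later predictors are accepted.

A rejection at a large index $k$ gives $\hat w^k=w^k$ and starts this induction, so it is the last one. $\square$

## 4 Worst-case examples

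We now construct runs whose stepsize stays of order $1/\sqrt n$ forever. Fix $q$, $\beta>0$ and $\sigma,\rho\in(0,1)$, and let $\sigma_k=\sigma$ for all $k$.

We prescribe a self-similar orbit first and choose the program afterwards. Self-similar orbits are known from counterexamples for affine scaling [7,12]. Building a problem around a rotating cycle is the approach of [6] for the heavy-ball method, and repeated constraints are used in [4] to slow down path-following methods.

Consider first a homogeneous program, that is, $b=0$ and $c=0$. Then $\mathcal A$ can be identified with $L\times L^\perp$, where $L=\ker A$, and the algorithm commutes with positive scaling of $(w,\tau)$. For a stepsize $t\in(0,1]$, put

$$\gamma:=1-\sigma t,\qquad\kappa:=\frac\gamma{(1-\sigma)t}\ge\frac1t,\qquad(Kz)_j:=z_j+\kappa(z_{j+1}-z_j).$$

The operator $K$ is invertible on sequences of a given period, because its eigenvalues have the form $1-\kappa+\kappa\zeta$ with $|\zeta|=1$. We look for a periodic sequence $W^j=(X^j,S^j)$ such that

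$$v^j(KX)^j+u^j(KS)^j=2e\quad\text{and}\quad(X^j)^TS^l=0\qquad\text{for all }j,l,\tag{14}$$

where $u^j,v^j$ are associated with $(W^j,1)$.

Given such a sequence, let $L$ be the span of the $X^j$. Then $W^j\in L\times L^\perp$. By (6), the corrector point at $(W^j,1)$ is $w^{\rm c}=(1-\sigma)(KW)^j$, and hence

$$(1-t)W^j+tw^{\rm c}=\gamma W^{j+1}.\tag{15}$$

Our choice for the large components is a constant plus a single sinusoid. This reduces all the orthogonality conditions to two scalar equations.

**Lemma 4.1** *There are absolute constants $\eta_0\in(0,\frac12]$ and $\kappa_0\ge1$ with the following property. Let $\kappa\ge\kappa_0$ and $p:=\lceil\pi\sqrt{2\kappa}\,\rceil$, and let $h$ be a positive integer with $\bar\eta:=\kappa\sqrt{8/h}\le\eta_0$. Then, for all small $\varepsilon>0$, there are $p$-periodic sequences $X^j,S^j\in\mathbb R^{2p+h}$ satisfying (14) such that:*

*(a) as $\varepsilon\to0$, we have $y^j=O(\varepsilon)$, $\ u^j=O(1/\varepsilon)$ and $e/r^j=O(\varepsilon)$;*

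*(b) for every $j$ there is an index $i$ with $X_i^j\ge3/(4\varepsilon)$ and $0<X_i^{j+1}\le\bar\eta/\varepsilon$.*

*Proof.* Let $\omega:=2\pi/p$. For $(\eta,\xi)$ in the rectangle $\mathcal R:=[\bar\eta/4,\bar\eta]\times[-\frac14,\frac14]$, define

$$z_j:=\eta+\frac{1-\cos\omega j}{1-\cos\omega}+\xi\,\frac{\sin\omega j}{\sin\omega}.$$

Thus $z_0=\eta$ and $z_{\pm1}=\eta+1\pm\xi$, and the mean value is $\bar z=\eta+1/(1-\cos\omega)$.

For $1\le|j|\le p/2$, the middle term equals $m_j:=\sin^2(\pi j/p)/\sin^2(\pi/p)$. It satisfies $m_j\ge\max\{1,4j^2/\pi^2\}$ and $|\sin\omega j/\sin\omega|\le\sqrt{m_j}\le m_j$. Moreover,

$$z_{j+1}-z_j=\frac{\sin((2j+1)\pi/p)}{\sin(\pi/p)}+\xi\,\frac{\cos((2j+1)\pi/p)}{\cos(\pi/p)}.$$

With $\delta_j:=(z_{j+1}-z_j)/z_j$, we conclude that

$$z_j\ge j^2/4,\qquad|z_{j+1}-z_j|\le4|j|,\qquad|\delta_j|\le16/|j|\qquad(1\le|j|\le p/2).\tag{16}$$

*Step 1: one component.* We seek a $p$-periodic sequence $\zeta$ such that the pairs $(z_j/\varepsilon,\varepsilon\zeta_j)$ satisfy the scalar version of the first condition in (14), namely

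$$(v_j/\varepsilon)(Kz)_j+(\varepsilon u_j)(K\zeta)_j=2.\tag{17}$$

For these pairs, Lemma 2.2 (a) gives

$$\varepsilon r_j=\sqrt{(z_j+\varepsilon^2\zeta_j)^2+q\varepsilon^2(1-z_j\zeta_j)},\qquad\frac{y_j}\varepsilon=\frac{q(1-z_j\zeta_j)}{\varepsilon r_j+z_j+\varepsilon^2\zeta_j}.$$

Hence $\varepsilon u_j$ and $v_j/\varepsilon$ extend smoothly to $\varepsilon=0$, with values $z_j$ and $1/z_j$. At $\varepsilon=0$, equation (17) is therefore a nonsingular linear system for $\zeta$, with solution

$$(K\zeta)_j=(1-\kappa\delta_j)/z_j.$$

By the implicit function theorem and compactness, this solution extends to a continuous solution $\zeta(\eta,\xi,\varepsilon)$ for $(\eta,\xi)\in\mathcal R$ and small $\varepsilon$.

*Step 2: the vectors.* With $e\in\mathbb R^h$, put

$$\begin{aligned}X^j&:=\big((z_{i+j}/\varepsilon)_{i=1}^p,\ (\varepsilon\zeta_{i+j})_{i=1}^p,\ e/\varepsilon\big),\\ S^j&:=\big((\varepsilon\zeta_{i+j})_{i=1}^p,\ (z_{i+j}/\varepsilon)_{i=1}^p,\ \varepsilon e\big).\end{aligned}$$

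The first condition in (14) holds in the first block by (17), and in the second by symmetry. It holds in the third because these components are constant and have $y=0$. Property (a) follows from the formulas in Step 1. Property (b) holds for the index of the first block with $i+j\equiv-1\pmod p$.

Let $Z:=Kz$ and $Y:=K\zeta$, and define, with sums over one period,

$$F_1:=-\sum_jZ_jY_j,\qquad F_2:=-\bar z\sum_jY_j.$$

Since $Z-\bar z$ is a sinusoid of frequency $\omega$, we have $Z_{i+k}+Z_{i-k}=2Z_i\cos\omega k+2\bar z(1-\cos\omega k)$. For $k=j-l$, this gives

$$((KX)^j)^T(KS)^l=h+\sum_i(Z_{i+k}+Z_{i-k})Y_i=h-2F_1\cos\omega k-2F_2(1-\cos\omega k).$$

As $K$ is invertible, the second condition in (14) follows once $F_1=F_2=h/2$.

*Step 3: the two equations.* At $\varepsilon=0$ we have

$$F_1=\kappa^2\sum_j\delta_j^2-p,\qquad F_2=\bar z\sum_j\frac{\kappa\delta_j-1}{z_j}.$$

We split off the term $j=0$, for which $\delta_0=(1+\xi)/\eta$, and use (16) for the others. With absolute constants in the $O$-terms, this yields

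$$\frac{\eta^2F_1}{\kappa^2}=(1+\xi)^2+O(\eta^2),\qquad\frac{\eta^2F_2}{\kappa^2}=\frac{\bar z}\kappa\big(1+\xi+O(\eta)\big).$$

Our choice of $p$ gives $\bar z/\kappa\to1$ as $\kappa\to\infty$. Choose $\eta_0$ and $\kappa_0$ so that the two quantities differ from $(1+\xi)^2$ and $1+\xi$, respectively, by less than $1/20$. Then $\eta^2F_1/\kappa^2\in(\frac12,2)$, and on the sides of $\mathcal R$ we have

$$\begin{aligned}F_1&>h/2\ \text{ for }\eta=\bar\eta/4,&\qquad F_1&<h/2\ \text{ for }\eta=\bar\eta,\\ F_1&<F_2\ \text{ for }\xi=-\tfrac14,&F_1&>F_2\ \text{ for }\xi=\tfrac14.\end{aligned}$$

These strict inequalities persist for small $\varepsilon>0$.

The Poincaré-Miranda theorem [11] states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. Applying it to $F_1-h/2$ and $F_1-F_2$ completes the proof. $\square$

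Property (b) says that in every iteration some component drops almost to zero. This blocks all longer steps, including the predictor.

**Lemma 4.2** *In Lemma 4.1, assume also that $t\le\rho$ and $\bar\eta\le(1-\rho)/2$. If $\varepsilon$ is small enough, then for every $j$:*

*(a) $\|\theta(W^j,1)\|<\beta$;*

*(b) the predictor point at $(W^j,1)$ and all points $(1-t')W^j+t'w^{\rm c}$ with $t'\in[t/\rho,1]$ have an $x$-component smaller than $-\beta$.*

*Proof.* Part (a) follows from $y^j=O(\varepsilon)$. For (b), take the index $i$ from Lemma 4.1 (b). By (15),

$$(1-t')X_i^j+t'x_i^{\rm c}=X_i^j-\frac{t'}t\big(X_i^j-\gamma X_i^{j+1}\big)\le-\frac{(1-\rho)X_i^j-X_i^{j+1}}\rho\le-\frac{1-\rho}{4\varepsilon}.$$

In particular, $t'=1$ gives $x_i^{\rm c}\le-(1-\rho)/(4\varepsilon)$.

The point $w'':=w^{\rm c}/(2-2\sigma)$ lies in $L\times L^\perp$ and satisfies $v^jx''+u^js''=e$. By (6) and Lemma 4.1 (a), we have $v^jx^{\rm p}+u^js^{\rm p}=e+O(\varepsilon^2)$. Lemma 2.2 (c) therefore gives

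$$x_i^{\rm p}=x_i''+O(\varepsilon)\le-\frac{1-\rho}{8\varepsilon}+O(\varepsilon).$$

Both upper bounds tend to $-\infty$ as $\varepsilon\to0$. $\square$

To pass from homogeneous to strictly feasible programs, we use the following instance of the classical Lyapunov-Perron argument.

**Lemma 4.3** *Let $F$ be a $C^1$ map from a neighbourhood of $(0,0)\in\mathbb R^n\times\mathbb R$ to $\mathbb R^n$ with $F(0,0)=0$, and let $\Gamma\in(0,1)$. For every small $\tau_0>0$, there is a sequence $V^k\to0$ with $V^{k+1}=F(V^k,\Gamma^k\tau_0)$ and $\sup_k\|V^k\|=O(\tau_0)$.*

*Proof.* Write $F(V,\tau)=HV+R(V,\tau)$ with $H:=\partial_VF(0,0)$. Choose $\alpha\in(\Gamma,1)$ different from the moduli of all eigenvalues of $H$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\alpha$. On sequences with finite norm $\sup_{k\ge0}\alpha^{-k}\|f^k\|$, the operator

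$$(Gf)^k:=\sum_{0\le j<k}H^{k-1-j}\Pi_-f^j-\sum_{j\ge k}H^{k-1-j}\Pi_+f^j$$

is bounded and satisfies $(Gf)^{k+1}=H(Gf)^k+f^k$. Here negative powers of $H$ are taken on the range of $\Pi_+$.

Since $\partial_VR(0,0)=0$, the map $V\mapsto G\big((R(V^k,\Gamma^k\tau_0))_k\big)$ has Lipschitz constant $\frac12$ on a small ball around zero, for all small $\tau_0$. It moves zero by $O(\tau_0)$. Its fixed point is the required sequence. $\square$

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $\sigma,\rho\in(0,1)$, $n\ge n_0(\sigma,\rho)$, $\beta>0$ and $q\in\{4,2\}$. Then there is a linear program with $n$ variables and strictly feasible primal and dual problems such that, for every sufficiently small $\tau_0>0$ and a suitable $w^0\in\mathcal N(\tau_0)$, Algorithm 2.1 with $\sigma_k\equiv\sigma$ behaves as follows.*

*(a) It does not terminate, it rejects every predictor, and it uses a constant stepsize*
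$$t\le\frac C{\rho(1-\rho)(1-\sigma)\sqrt n}.$$
*Hence $\tau_{k+1}=(1-\sigma t)\tau_k$ for all $k$.*

*(b) The iterates converge to a solution $w^*$ with $n-2$ degenerate indices. Their distance to the solution set lies between two positive multiples of $\tau_k$.*

*Proof.* Let $C:=4/\eta_0$, and let $t$ be the smallest power of $\rho$ with $t\ge C/((1-\rho)(1-\sigma)\sqrt n)$. Then $t$ obeys the bound in (a). For large $n$, we have $t\le\rho$, $\kappa\ge\kappa_0$ and $p=O(n^{1/4})$, so that $h:=n-2-2p\ge n/2$. It follows that

$$\bar\eta\le\frac{4\kappa}{\sqrt n}\le\frac4{(1-\sigma)t\sqrt n}\le(1-\rho)\eta_0.$$

Thus Lemmas 4.1 and 4.2 apply. Fix a suitable $\varepsilon$ and the resulting cycle $W^j$, and let $A_0$ be a matrix of full row rank with kernel $L\subset\mathbb R^{n-2}$.

Writing $\check x:=(x_1,\dots,x_{n-2})$, consider the program

$$\min\ x_{n-1}\quad\text{s.t.}\quad A_0(\check x-x_{n-1}e)=0,\quad e^T\check x+x_n=1,\quad x\ge0.$$

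Its matrix $A$ has full row rank. Taking $\check x=x_{n-1}e$ with small $x_{n-1}>0$ gives a strictly feasible primal point. Taking the last multiplier negative and all others zero gives a strictly feasible dual point. The point $w^*$ with $x^*=(0,\dots,0,1)$, $\lambda^*=0$ and $s^*=c$ is a solution with $n-2$ degenerate indices.

We write points of $\mathcal A$ as $w^*+\tau W$, where $W=(X,\Lambda,S)$ lies in the $n$-dimensional space $\mathcal V:=\mathcal A-w^*$. The subspace

$$\mathcal V_0:=\{W\in\mathcal V\mid X_{n-1}=S_n=0\}$$

is isomorphic to $L\times L^\perp$ through the first $n-2$ components of $X$ and $S$. We regard the $W^j$ as elements of $\mathcal V_0$.

Let $w^*+\tau W'$ be the predictor or the corrector point at $(w^*+\tau W,\tau)$. For $i\le n-2$, equation (6) divided by $\tau^2$ is the corresponding equation at $(W,1)$. For $i=n$, we have $(x_n,s_n)=(1+\tau X_n,\tau S_n)$. Then $u_n$, $v_n$ and the right-hand side $f_n$ in (6) are smooth functions of $(W,\tau)$ near $\tau=0$, with $u_n=1+O(\tau)$ and $v_n,f_n=O(\tau^2)$. After division by $\tau$, the equation becomes

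$$v_nX_n'+u_nS_n'=(f_n-v_n)/\tau.$$

It extends smoothly to $\tau=0$, where it reads $S_n'=0$. In the same way, the equation for $i=n-1$ becomes $X_{n-1}'=0$.

At $\tau=0$ we thus recover the nonsingular Newton system of the homogeneous program. Hence both rescaled Newton points $W^{\rm p}(W,\tau)$ and $W^{\rm c}(W,\tau)$ are smooth near each $(W^j,0)$. By (15), the map

$$T(W,\tau):=\big((1-t)W+tW^{\rm c}(W,\tau)\big)/\gamma$$

satisfies $T(W^j,0)=W^{j+1}$.

The function $\theta(w^*+\tau W,\tau)/\tau$ also extends continuously to $\tau=0$. There its last two components are $\frac q2X_{n-1}$ and $\frac q2S_n$, which vanish on $\mathcal V_0$. So the strict inequalities of Lemma 4.2 persist for $(W,\tau)$ near $(W^j,0)$ with $\tau>0$.

For such $(W,\tau)$, the point $w^*+\tau W$ lies in $\mathcal N(\tau)$. By (7), the predictor point and all trial steps longer than $t$ fail their tests, and the predictor point is not a solution. The step $t$ passes. One iteration therefore maps $(W,\tau)$ to $(T(W,\tau),\gamma\tau)$.

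Apply Lemma 4.3, with $\Gamma=\gamma^p$, to the composition of $p$ such iterations, centered at $W^0$. For every small $\tau_0>0$, we obtain a run for which $(w^k-w^*)/\tau_k-W^k$ is $O(\tau_0)$ uniformly in $k$ and tends to zero. In particular, $\|w^k-w^*\|=O(\tau_k)$.

Finally, for an index $i$ in the third block of the cycle, $(x_i^k,s_i^k)/\tau_k$ stays close to $(1/\varepsilon,\varepsilon)$, whereas $x_is_i=0$ at every solution. So the distance from $w^k$ to the solution set is at least a positive multiple of $\tau_k$, and the run does not terminate. $\square$

Combining the two bounds answers the question of Sect. 1.

**Corollary 4.5** *Let $\sigma_k\equiv\sigma$, $n\ge n_0(\sigma,\rho)$ and $\beta\ge\sqrt n$. For the minimum function, (4) holds. For the Fischer-Burmeister function, (4) holds with $14\beta$ in place of $9\sqrt n$ on the right-hand side.*

*Proof.* The lower bound is Theorem 4.4. For the upper bound, apply Theorem 3.4 with $\sigma_{\min}=\sigma_{\max}=\sigma$. If $q=4$, then $\bar t(\nu(n))\ge(1-\sigma)/(9\sqrt n)$. If $q=2$, then $\nu(n)\le\frac32\beta^2$, so $\bar t(\nu(n))\ge(1-\sigma)/(14\beta)$. $\square$

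## 5 Concluding remarks

In the parameter range of [5, Theorem 3.8], the method is quadratically convergent when its limit is strictly complementary, and without this hypothesis its worst asymptotic factor is $1-\Theta(1/\sqrt n)$. Strict feasibility, a small $\tau_0$ and convergence of the whole sequence do not improve this order.

The threshold $\bar\tau$ depends on the data, so Theorem 3.4 is not a polynomial complexity bound. The examples have real data and specially chosen starting points, and we make no claim that they are typical.

The order of $1-Q_n$ remains open for $\beta\ll\sqrt n$ and, in the case of the Fischer-Burmeister function, for $\beta\gg\sqrt n$. Theorems 3.4 and 4.4 still apply in these ranges, but their bounds no longer match.

## References

1. Burke, J.V., Xu, S.: The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. **23**, 719–734 (1998)
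2. Burke, J.V., Xu, S.: A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem. Math. Program. **87**, 113–130 (2000)
3. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
4. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
5. Engelke, S., Kanzow, C.: Improved smoothing-type methods for the solution of linear programs. Numer. Math. **90**, 487–507 (2002)
6. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
7. Hall, L.A., Vanderbei, R.J.: Two-thirds is sharp for affine scaling. Oper. Res. Lett. **13**, 197–201 (1993)
8. Hotta, K., Yoshise, A.: Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems. Math. Program. **86**, 105–133 (1999)
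9. Huang, Z.-H., Qi, L., Sun, D.: Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP. Math. Program. **99**, 423–441 (2004)
10. Kanzow, C., Kleinmichel, H.: A new class of semismooth Newton-type methods for nonlinear complementarity problems. Comput. Optim. Appl. **11**, 227–251 (1998)
11. Kulpa, W.: The Poincaré-Miranda theorem. Amer. Math. Monthly **104**, 545–550 (1997)
12. Mascarenhas, W.F.: The affine scaling algorithm fails for stepsize 0.999. SIAM J. Optim. **7**, 34–46 (1997)
13. Monteiro, R.D.C., Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. **3**, 131–155 (1994)
14. Tseng, P.: Error bounds and superlinear convergence analysis of some Newton-type methods in optimization. In: Di Pillo, G., Giannessi, F. (eds.) Nonlinear Optimization and Related Topics, pp. 445–462. Kluwer, Dordrecht (2000)
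15. Xu, S., Burke, J.V.: A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques. Math. Program. **86**, 91–103 (1999)
16. Ye, Y., Güler, O., Tapia, R.A., Zhang, Y.: A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. Math. Program. **59**, 151–162 (1993)
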